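\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\be{\mathbf{e}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bth{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}
\def\bze{\boldsymbol{\zeta}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\thispagestyle{empty}

\noindent {\sc \LARGE The Detection Boundaries Attainable with\\[.05in] Fixed Linear Measurements}

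\bigskip
\noindent
A vector $\bx \in \bbR^n$ is observed through $\by = \bA\bx + \bz$, where $\bz$ is standard normal and the design $\bA$ may be chosen subject to $\|\bA\|_F^2 \le m$. The task is to decide whether $\bx = 0$. Arias-Castro showed that a random design succeeds on average once $(m/n)\|\bx\|^2$ is large, and raised the problem of detection with a design that is held fixed. We solve this problem for sparse vectors, up to absolute constants. Against vectors with at most $S \ge 2$ nonzero entries, the best fixed design needs $(m/n)\|\bx\|^2$ to be of order $\sqrt{S\log(en/S)}$. Our main result treats all sparsity levels together: one explicit inequality tells which detection thresholds, as functions of $S$, a single design can attain. In particular, no design is optimal at every level, and not knowing the sparsity costs a factor of order $\log n\sqrt{\log\log n}$. The lower bounds assume nothing about the design beyond the budget, and they are matched by chi-squared tests.
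\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Suppose that a sensing device monitors a system whose state $\bx\in\bbR^n$ is zero until something happens. The device returns
\begin{equation}\label{model}
\by = \bA\bx+\bz, \qquad \bz\sim\cN(0,\bI), \qquad \|\bA\|_F^2\le m,
\end{equation}
and we must decide whether $\bx=0$. We are free to choose the design $\bA$, including its number of rows. The budget $m$ allows, for instance, $m$ measurements with vectors of unit norm.

Arias-Castro~\cite{AC} proved that, for vectors with arbitrary signs, the difficulty of this task is governed by $(m/n)\|\bx\|^2$ alone. Sparsity plays no role, and adaptive measurements bring little. His procedure repeats a few random measurements, and its risk is small on average over their choice. Once they are drawn, however, it is blind to a whole subspace, which contains very sparse vectors. This matters if the device is built once and used many times, or if its design is known to an opponent. The main question left open in \cite[Section 4.4]{AC} is therefore how to detect with a fixed design. The one solution offered there is a compressive sensing matrix with $m$ distinct rows. Against $S$-sparse vectors, it comes with the requirement that $(m/n)\|\bx\|^2$ exceed a multiple of $\min(S\log n,\sqrt m)$.

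We determine what the best fixed design can do. Write
\[
H(S) := S\log(en/S).
\]
When $S \ge 2$ is known, the threshold for $(m/n)\|\bx\|^2$ is $\sqrt{H(S)}$. The design attaining it depends on $S$, which is seldom known before the event occurs. So suppose that we prescribe thresholds $r_2\le r_3\le\dots\le r_n$ and ask for one design and one test that detect, for every $S$, all $S$-sparse vectors of norm at least $r_S$. We show that the smallest budget for which this can be done is of order
\begin{equation}\label{main}
n\sum_{j} w_{(j)}\sqrt{\log(1+j)},
\end{equation}
where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the numbers $\sqrt{H(S)}/r_S^2$, $S = 2, 4, 8, \dots$, in decreasing order. Thus the costs of the dyadic sparsity levels add up, however cleverly the design is built.

\subsection{Related work}

Detection of a sparse vector is well understood when the design is given. See \cite{Baraud} for the identity, and \cite{ACP,ITV,CCCTW} for incoherent or random designs. The lower bounds in these papers rest on those assumptions, and do not hold for the designs used below. Verzelen~\cite{Verzelen} allows arbitrary designs, but measures the signal by $\|\bA\bx\|$ and studies the least favorable design for testing. In that setting, unknown sparsity does not affect the rate. The lower bounds of \cite{AC,Castro,BKRS} cover all designs, including random and adaptive ones, and for this very reason cannot see the cost of fixing the design. For estimation, the best fixed design was identified, up to constants, in \cite{CD,Verzelen}.

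Zahedi, Pezeshki and Chong~\cite{ZPC} seek fixed designs for detection, in a model where the noise is added before the measurement. They maximize the worst-case signal-to-noise ratio for a given number of rows, and handle unknown sparsity by ranking the levels lexicographically. Lopes~\cite{Lopes} separates fixed from random designs for the task of estimating the sparsity.

Two features of our rates have precedents. Jia and Polyanskiy~\cite{JP} bound the complexity of testing below by the square root of that of estimation, up to logarithms, over convex orthosymmetric sets. Theorem~\ref{thm:known} is in the same spirit, although the image of the sparse vectors under $\bA$ need not have either property. The factor $\sqrt{\log\log n}$ is the price of multiple testing found by Spokoiny~\cite{Spokoiny}. The larger factor $\log n$ has a different origin, namely the division of the budget. The classical tools that we borrow are credited where they appear.

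\subsection{Notation and terminology}

A design is a non-random matrix with $n \ge 2$ columns, and its energy is its squared Frobenius norm. The risk of a test $T=T(\by)\in\{0,1\}$ against a set $\cX\subset\bbR^n\setminus\{0\}$ is
\[
\P_0(T=1)+\sup_{\bx\in\cX}\P_\bx(T=0).
\]
The Euclidean and $\ell_1$ norms are $\|\bx\|$ and $|\bx|$, and $\be_1,\dots,\be_n$ is the canonical basis. A vector is $S$-sparse if it has at most $S$ nonzero entries, and $\cX(S,r)$ is the set of $S$-sparse vectors with $\|\bx\|\ge r$. We put $\lambda:=m/n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

A random vector $\bth$ is symmetric if $-\bth$ has the same law. It is $\sigma^2$-subgaussian if $\E e^{\ip{\bv}{\bth}}\le e^{\sigma^2\|\bv\|^2/2}$ for all $\bv$, in which case $\E\bth\bth^T\preceq\sigma^2\bI$. Mutual information is denoted by $I(\cdot\,;\cdot)$. All our priors have finite support.

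\subsection{Content}

Section~\ref{sec:known} treats known sparsity and introduces the coupling from which our priors are built. Section~\ref{sec:unknown} proves the characterization \eqref{main}. Each section gives a procedure first and the matching information bound second. The procedures combine familiar ingredients, and the work lies in the bounds. Section~\ref{sec:discussion} covers partial randomization and structured signals, and lists what remains open.

\section{Vectors of known sparsity}\label{sec:known}

A chi-squared test on $k$ observations needs $\|\bA\bx\|^2$ to be of order $\sqrt k$. This suggests using as few distinct rows as possible, and spending the budget on amplifying them.

Call Bernoulli a matrix with independent entries uniform on $\{\pm1/\sqrt n\}$. By \cite[Theorem 9.2]{FR}, there are constants $C_0, c_0 > 0$ such that, if $k\ge C_0H(S)$, a $k\times n$ Bernoulli matrix $\bB$ satisfies
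\begin{equation}\label{rip}
\|\bB\bx\|^2\ge\frac{k}{2n}\|\bx\|^2\quad\text{for all $S$-sparse $\bx$}
\end{equation}
with probability at least $1-e^{-c_0k}$.

\begin{prp}\label{prp:known}
Let $k=\lceil C_0H(S)\rceil$, fix a realization $\bB$ satisfying \eqref{rip}, and take $\bA=\sqrt{m/k}\,\bB$. Put $\rho=(m/n)r^2$ and $t=c\min(\rho^2/H(S),\rho)$, with $c$ small enough. The test that rejects when
\begin{equation}\label{chi}
\|\by\|^2>k+2\sqrt{kt}+2t
\end{equation}
has risk at most $2e^{-t}$ against $\cX(S,r)$.
\end{prp}

If the rows must have unit norm and $m\ge k$, one can instead repeat each row of $\bB$ a total of $\lfloor m/k\rfloor$ times and average. This affects only the constant.

\begin{proof}
Let $\nu=\|\bA\bx\|^2$. By \cite[Lemma 8.1]{Birge}, for any $t>0$, the event \eqref{chi} has probability at most $e^{-t}$ when $\nu=0$, and for all $\nu$,
\[
\P_\bx\big(\|\by\|^2\le k+\nu-2\sqrt{(k+2\nu)t}\big)\le e^{-t}.
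\]
Since $2\sqrt{2\nu t}\le\nu/2+4t$, both error probabilities are at most $e^{-t}$ when
\begin{equation}\label{power}
\nu\ge8\sqrt{kt}+12t.
\end{equation}
By \eqref{rip}, $\nu\ge\rho/2$ on $\cX(S,r)$, so \eqref{power} holds for our choice of $t$.
\end{proof}

When $S=1$, a single constant row does better, and needs only that $\rho$ be large. From $S=2$ on, no design improves on Proposition~\ref{prp:known} by more than constants, at any level of risk.

\begin{thm}\label{thm:known}
Let $2\le S\le n$ and $\rho=(m/n)r^2$. For any design of energy at most $m$, the risk of any test against $\cX(S,r)$ is at least
\[
\max\Big\{1-\frac{C\rho}{\sqrt{H(S)}},\ \frac12\exp\Big(-C\min\Big(\frac{\rho^2}{H(S)},\rho\Big)\Big)\Big\}.
\]
\end{thm}

A prior chosen without looking at $\bA$ cannot prove this, since it would apply to random designs as well. We use the difference of two random sparse vectors, coupled so that their images under $\bA$ nearly agree in every given direction. The coupling is Sinkhorn's scaling~\cite{Sinkhorn} of a Gaussian kernel, familiar from entropic optimal transport. The way we use positive definiteness is modeled on Banaszczyk's argument for Gaussian measures on lattices~\cite{Ban}.

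\begin{lem}\label{lem:couple}
Let $u$ be a random element with finitely many values, and let $f$ map these values to $\bbR^k$. There is an exchangeable pair $(u,u')$, each member having the given law, such that $f(u)-f(u')$ is $1$-subgaussian and
\[
I(u;u')\le\E\|f(u)-\E f(u)\|^2 .
\]
\end{lem}

\begin{proof}
Let $p_a=\P(u=a)>0$ and $K_{ab}=\exp(-\|f(a)-f(b)\|^2/2)$. On the open positive orthant, the function
\[
\phi\mapsto\frac12\sum_{a,b}\phi_a\phi_bK_{ab}-\sum_ap_a\log\phi_a
\]
is at least $\sum_a(\phi_a^2/2-p_a\log\phi_a)$, so it attains its minimum. At a minimizer, $\phi_a\sum_bK_{ab}\phi_b=p_a$. Hence $\nu_{ab}:=\phi_a\phi_bK_{ab}$ is a symmetric distribution with marginals $p$. Let $(u,u')\sim\nu$.

Put $g(\by)=\sum_a\phi_ae^{-\|\by-f(a)\|^2}$. A Gaussian integration gives
\[
e^{-\|\bv\|^2/2}\E e^{\ip{\bv}{f(u)-f(u')}}=\sum_{a,b}\phi_a\phi_be^{-\|f(a)-f(b)-\bv\|^2/2}=(2/\pi)^{k/2}\int g(\by)g(\by-\bv)\,d\by .
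\]
By the Cauchy--Schwarz inequality, the right-hand side is largest at $\bv=0$, where the left-hand side equals $1$. This proves the first claim.

Let $D=2\sum_ap_a\log(\phi_a/p_a)$. Since $K_{ab}\le1$, we have $I(u;u')\le D$. By Jensen's inequality,
\[
0\ge\sum_{a,b}p_ap_b\log\frac{\nu_{ab}}{p_ap_b}=D-\frac12\sum_{a,b}p_ap_b\|f(a)-f(b)\|^2=D-\E\|f(u)-\E f(u)\|^2. \qedhere
\]
\end{proof}

We combine this lemma with three elementary facts.

\begin{itemize}
\item[(F1)] Suppose that an event has probability at most $e^{-h}$ when $u$ and $u'$ are independent. By Fano's inequality, its probability under a coupling is at most $(I(u;u')+\log2)/h$. This is at most $1/2$ if $I(u;u')\le h/4$ and $h\ge4\log2$.

\item[(F2)] Let $\bx$ be symmetric, with $\bA\bx$ being $\sigma^2$-subgaussian. If we condition $\bx$ on a symmetric set of probability at least $1/2$, then $\bA\bx$ becomes $2\sigma^2$-subgaussian. Indeed, the mean of the nonnegative variable $\cosh\ip{\bv}{\bA\bx}-1$ at most doubles, and $2(e^a-1)\le e^{2a}-1$.

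\item[(F3)] Let $\KL(\bth)$ be the Kullback--Leibler divergence of the law of $\bth+\bz$ with respect to that of $\bz$. With $\tilde\bth$ an independent copy of $\bth$, Jensen's inequality in $\bz$ gives
\[
\KL(\bth)=\E_{\tilde\bth,\bz}\log\E_{\bth}e^{\ip{\bth}{\tilde\bth+\bz}-\|\bth\|^2/2}\ \le\ \E_{\tilde\bth}\log\E_{\bth}e^{\ip{\bth}{\tilde\bth}}=:\Lambda(\bth).
\]
If $\bth$ is $\sigma^2$-subgaussian, then $\Lambda(\bth)\le\sigma^2\E\|\bth\|^2/2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
If $\bx$ is drawn from a prior on $\cX(S,r)$, the risk is at least $1-\sqrt{\KL(\bA\bx)/2}$ and at least $\frac12e^{-\KL(\bA\bx)}$; see \cite[Section 2.4]{Tsy}. Some column satisfies $\|\bA\be_i\|^2\le\lambda$, and $\bx=r\be_i$ gives $\KL(\bA\bx)\le\rho/2$. It remains to find a prior with
\begin{equation}\label{goal1}
\Lambda(\bA\bx)\le C\rho^2/H(S).
\end{equation}
If $n<2^{10}$, take $\bx=\pm r\be_i$ with a random sign, for which $\Lambda(\bA\bx)\le\log\cosh\rho\le\rho^2/2$. Otherwise, put
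\[
s=\lfloor\min(S/2,\,2^{-10}n)\rfloor,\qquad h=\frac s2\log\frac n{4s},
\]
so that $h\ge4\log2$ and $h\asymp H(S)$.

Let $\bu=\be_{i_1}+\dots+\be_{i_s}$, where the indices are independent and uniform. Then $\E\|\bA(\bu-\E\bu)\|^2\le s\lambda$. If $\bv$ is a fixed $s$-sparse vector and $\|\bu-\bv\|^2<s/2$, more than half of the indices fall in the support of $\bv$. This has probability at most $2^s(s/n)^{s/2}=e^{-h}$.

Apply Lemma~\ref{lem:couple} with $f(\bu)=\sqrt{h/(4s\lambda)}\,\bA\bu$. Then $I(\bu;\bu')\le h/4$, so by (F1) the symmetric vector
\[
\bx=r\sqrt{2/s}\,(\bu-\bu')
\]
lies in $\cX(S,r)$ with probability at least $1/2$. Moreover, $\bA\bx$ is $(8\rho/h)$-subgaussian and $\E\|\bA\bx\|^2\le8\rho$. Take as prior the law of $\bx$ given $\bx\in\cX(S,r)$. The conditioning at most doubles both bounds, by (F2), and then (F3) yields $\Lambda(\bA\bx)\le128\rho^2/h$. This is \eqref{goal1}.
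\end{proof}

Proposition~\ref{prp:known} and Theorem~\ref{thm:known} may be summarized as follows, for $S \ge 2$.
\begin{quote}
{\it Some fixed design reliably detects all $S$-sparse vectors of norm at least $r$ if and only if $(m/n)\,r^2/\sqrt{S\log(en/S)}\to\infty$.}
\end{quote}

\section{Vectors of unknown sparsity}\label{sec:unknown}

A \emph{boundary} is a nondecreasing sequence $\br=(r_2,\dots,r_n)$ in $(0,\infty]$ with $r_2<\infty$. It defines the set of alternatives
\[
\cX(\br):=\bigcup_{S=2}^n\cX(S,r_S).
\]
Let $J=\lfloor\log_2n\rfloor$ and
\[
w_j:=\frac{\sqrt{H(2^j)}}{r_{2^j}^2}\quad(1\le j\le J),\qquad W(\br):=\sum_{j=1}^Jw_{(j)}\sqrt{\log(1+j)},
\]
where $w_{(1)}\ge\dots\ge w_{(J)}$ is the decreasing rearrangement. Note that $H$ is increasing on $[1,n]$, and that within this range
\begin{equation}\label{Hgrowth}
H(2S)\le2H(S)\le H(8S).
\end{equation}

The obvious procedure runs a separate copy of Proposition~\ref{prp:known} for each dyadic level, and gives the largest shares of the false alarm probability to the most expensive levels.

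\begin{prp}\label{prp:unknown}
If $m\ge CnW(\br)$, there are a design of energy at most $m$ and a test with risk at most $1/2$ against $\cX(\br)$. The design is a stack of rescaled Bernoulli matrices, and the test rejects when one of the corresponding chi-squared tests does.
\end{prp}

The value $1/2$ is immaterial. Given a test with risk at most $1-\eps$, we may stack $R$ copies of the design and threshold the number of rejections. By Hoeffding's inequality, the risk becomes at most
\begin{equation}\label{amplify}
2\exp(-R\eps^2/2).
\end{equation}

\begin{proof}
Let $\pi(j)$ be the rank of $w_j$ in decreasing order, with ties broken arbitrarily, and put $t_j=3\log(1+\pi(j))$. For each $j$ with $w_j>0$, fix a realization $\bB_j$ with $k_j=\lceil 2C_0H(2^j)\rceil$ rows that satisfies \eqref{rip} at sparsity $\min(2^{j+1},n)$. Rescale it to have energy
\[
m_j=2n\big(8\sqrt{k_jt_j}+12t_j\big)/r_{2^j}^2,
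\]
and apply \eqref{chi} to its output with parameters $k_j,t_j$.

The false alarm probability is at most $\sum_{i\ge2}i^{-3}<1/4$. If $\bx\in\cX(S,r_S)$ with $2^j\le S<2^{j+1}$, then \eqref{power} holds in block $j$, so $\bx$ is missed with probability at most $1/8$. Finally, $t_j\le3\log n\le 3H(2^j)$, so $m_j\le Cnw_j\sqrt{t_j}$ and $\sum_jm_j\le CnW(\br)$.
\end{proof}

One might hope to do better by letting the same measurements serve many levels, as they do in estimation. Our main result rules this out.

\begin{thm}\label{thm:unknown}
For any boundary $\br$ and any design of energy at most $m$, the risk of any test against $\cX(\br)$ is at least $1-C\sqrt{m/(nW(\br))}$.
\end{thm}

In particular, a boundary attained by any design and test is also attained, with a constant multiple of the energy, by the procedure of Proposition~\ref{prp:unknown}. Here are two further consequences.

\begin{itemize}
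\item Let $r_S^2=\kappa\,(n/m)\sqrt{H(S)}$ for all $S$. The $w_j$ are then equal, and $nW(\br)\asymp (m/\kappa)J\sqrt{\log(1+J)}$. So the smallest uniform loss, relative to known sparsity, is $\kappa\asymp\log n\sqrt{\log\log n}$ for $n \ge 3$.

\item Let $r_S^2=\omega(S)\,(n/m)\sqrt{H(S)}$, where $\omega$ is positive, nondecreasing and independent of $n$. A fixed multiple of this boundary is attainable for all $n$ if and only if $\sum_j\sqrt{\log(1+j)}/\omega(2^j)<\infty$. When $\omega(S)$ grows like $\log S\,(\log\log S)^p$, this means $p>3/2$.
\end{itemize}

The idea of the proof is that only the singular directions of $\bA$ with index near $H(S)$ are useful at sparsity $S$. Those with much smaller index can be cancelled by the coupling of Lemma~\ref{lem:couple}. Those with much larger index spread the signal over too many dimensions. Different levels must therefore draw on different parts of the spectrum.

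The components of our hard signal in these parts of the spectrum will be dependent. The next lemma lets us bound them one at a time and then use the triangle inequality. It combines Birnbaum's observation that convex acceptance regions suffice~\cite{Birnbaum} with Pr\'ekopa's theorem that a convolution of log-concave functions is log-concave~\cite{Prekopa}. For a test $T$ on $\bbR^k$ and $\bth\in\bbR^k$, write
\[
\Delta_T(\bth):=\E_\bz T(\bth+\bz)-\E_\bz T(\bz).
\]

\begin{lem}\label{lem:convex}
Let $\Theta\subset\bbR^k$ be finite, nonempty and symmetric. Suppose that some test satisfies $\Delta_T\ge1/2$ on $\Theta$. Then there is such a test for which, in addition, $\Delta_T\ge0$ everywhere and
\[
\{\bth:\Delta_T(\bth)\ge1/2\}=\{\bth:N(\bth)\ge1\}
\]
for some seminorm $N$.
\end{lem}

\begin{proof}
As $T$ ranges over randomized tests, the vectors $(\Delta_T(\bth))_{\bth\in\Theta}$ form a compact convex set. By the minimax theorem, there are a test $T$ maximizing $\min_\Theta\Delta_T$ and a least favorable prior on $\Theta$, and $T$ is a Bayes test for every least favorable prior. Averaging such a prior with its reflection, we may take it to be symmetric. Its likelihood ratio
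\[
L(\by)=\E_{\bth} e^{-\|\bth\|^2/2}\cosh\ip{\bth}{\by}
\]
is even, convex and analytic, and it is not constant since $0\notin\Theta$. So $\{L=1\}$ is a null set, and by the Neyman--Pearson lemma $T$ accepts, almost everywhere, exactly on the symmetric convex set $\{L\le1\}$.

By Pr\'ekopa's theorem, the continuous even function $\bth\mapsto\P(L(\bth+\bz)\le1)$ is log-concave. Hence it is largest at $0$, which gives $\Delta_T\ge0$. Also, $\{\Delta_T<1/2\}$ is an open, convex and symmetric neighborhood of $0$. Let $N$ be its Minkowski functional.
\end{proof}

To account for multiple testing, we use a variant of Pinsker's inequality that improves when the test depends only weakly on the relevant subspace.

\begin{lem}\label{lem:pinsker}
Let $T$ be a test, $\bP$ an orthogonal projection, and $\tau\ge1$ a number such that
\[
\Var\big(\E[T(\bz)\mid\bP\bz]\big)\le e^{-\tau^2}.
\]
(The value $\tau=1$ always qualifies.) Then every random vector $\bth$ in the range of $\bP$ satisfies $\E\Delta_T(\bth)\le2\sqrt{\Lambda(\bth)}/\tau$.
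\end{lem}

\begin{proof}
Put $\eta=\sqrt{\Lambda(\bth)}/\tau$. We may assume $0<\eta\le1$, the other cases being trivial. Let $V(\bP\bz)=\E[T(\bz)\mid\bP\bz]-\E T(\bz)$, so that $\E\Delta_T(\bth)=\E V(\bP(\bth+\bz))$. Since $V(\bP\bz)$ is centered and bounded by $1$,
\[
\log\E e^{\eta\tau^2V(\bP\bz)}\le e^{-\tau^2}\big(e^{\eta\tau^2}-1-\eta\tau^2\big)\le\eta^2 .
\]
The variational formula for the Kullback--Leibler divergence and (F3) now give
\[
\eta\tau^2\E\Delta_T(\bth)\le\Lambda(\bth)+\eta^2\le2\eta^2\tau^2. \qedhere
\]
\end{proof}

Lastly, we replace the basis vectors used in Theorem~\ref{thm:known} by differences of basis vectors, chosen so that their images have light tails.

\begin{lem}\label{lem:pair}
Let $n\ge32$ and let $\bA$ have energy at most $m$. There is a symmetric random vector $\bxi=\be_i-\be_{i'}$, with $i\ne i'$, such that each of $i,i'$ takes any given value with probability at most $4/n$, and
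\[
\|\bA\bxi\|^2\le8\lambda,\qquad \E\bxi\bxi^T\preceq\frac{16}n\bI,\qquad \bA\bxi\text{ is }\frac{32\lambda}{\log n}\text{-subgaussian}.
\]
\end{lem}

\begin{proof}
Let $i$ be uniform among the $n'\ge n/2$ indices with $\|\bA\be_i\|^2\le2\lambda$, and put $h=\log n'$. Apply Lemma~\ref{lem:couple} with $f(i)=\sqrt{h/(8\lambda)}\,\bA\be_i$. Then $I(i;i')\le h/4$, so $\P(i=i')\le1/2$ by (F1). Condition on $i\ne i'$. The subgaussian bound follows from (F2) and $h\ge\frac12\log n$. The covariance bound follows from $\bxi\bxi^T\preceq2(\be_i\be_i^T+\be_{i'}\be_{i'}^T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
By \eqref{amplify} with $R\asymp\eps^{-2}$, it is enough to show that $W(\br)\le C\lambda$ whenever some test has risk at most $1/2$. Theorem~\ref{thm:known} gives $w_j\le C\lambda$ for each $j$, so we may assume $n\ge2^{25}$ and $r_4<\infty$.

\medskip\noindent{\it Step 1: the test and the spectrum.}
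For $2\le j\le J$, let $s_j=\lfloor\min(2^{j-2},2^{-25}n)\rfloor$, so that $s_j \asymp 2^j$. Consider the vectors $r_{2^j}\bv/\sqrt{s_j}$, where $j \ge 2$, $w_j>0$, $\bv\in\mathbb{Z}^n$, $|\bv|\le4s_j$ and $\|\bv\|^2\ge s_j$. They form a finite symmetric subset of $\cX(\br)$. Let $\Theta$ be its image under $\bA$, and let $T$ and $N$ be given by Lemma~\ref{lem:convex}. Thus $N\ge1$ on $\Theta$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $\bA$. For $0\le l\le\log_2\operatorname{rank}\bA$, let $\bP_l$ be the projection on the left singular vectors with index in $[2^l,2^{l+1})$. We call this band $l$, and put $\lambda_l=2^l\sigma_{2^l}^2/n$. Then
\begin{equation}\label{bands}
\bP_l\bA\bA^T\bP_l/n\preceq2^{-l}\lambda_l\bP_l,\qquad\operatorname{rank}\bP_l\le2^l,\qquad\sum_l\lambda_l\le2\lambda .
\end{equation}
The vectors $\bP_l\bz$ are independent. By Bessel's inequality, the variances of $\E[T(\bz)\mid\bP_l\bz]$ therefore add up to at most $\Var T(\bz)\le1/4$. So we can choose numbers $\tau_l\ge1$, each admissible for $\bP_l$ in Lemma~\ref{lem:pinsker}, with
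\begin{equation}\label{kraft}
\sum_le^{-\tau_l^2}\le1/e .
\end{equation}
Since $\Delta_T\ge0$, Markov's inequality and Lemma~\ref{lem:pinsker} give, for $b>0$ and random $\bth$ in band $l$,
\begin{equation}\label{tail}
\P\big(N(\bth)\ge b\big)\le4\sqrt{\Lambda(\bth/b)}/\tau_l .
\end{equation}
The same holds for an arbitrary $\bth$ with $1$ in place of $\tau_l$.

Put $l_j=\lfloor\log_2H(2^j)\rfloor$. In Steps 2--5 we prove that, for every $j$,
\begin{equation}\label{key}
w_j\le C\sum_l2^{-|l-l_j|/16}\,\frac{\lambda_l}{\tau_l}+Cj^2\,2^{-j/8}\lambda .
\end{equation}
This is already known for $j=1$. So fix $j\ge2$ with $w_j>0$, and write $s=s_j$, $H=H(2^j)$ and $d_l=|l-l_j|$. Define
\[
b_l=\Big(\frac{\lambda_l}{\tau_l\sqrt H}\Big)^{1/2}2^{-d_l/16},\qquad b_*=\Big(\frac\lambda{\sqrt H}\Big)^{1/2}s^{-1/16}.
\]
Let $M\ge1$ be a constant to be chosen in Step 5. Until then, $C$ does not depend on $M$.

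\medskip\noindent{\it Step 2: a hard signal.}
Let $\bu=\bxi_1+\dots+\bxi_s$ be a sum of independent copies of the vector in Lemma~\ref{lem:pair}. Put $h=(s/4)\log(n/(512s))$, so that $h\ge4\log2$ and $h\asymp H$. We claim that, for every fixed $2s$-sparse $\bv$,
\begin{equation}\label{smallball}
\P(\|\bu-\bv\|^2<s)\le e^{-h}.
\end{equation}
Call a summand bad if its support meets that of $\bv$ or that of an earlier summand. Given the past, this has probability at most $2\cdot4s\cdot4/n=32s/n$. Suppose that $B$ summands are bad. The others occupy $2(s-B)$ distinct coordinates outside the support of $\bv$, and the bad ones touch at most $2B$ of these. Hence $\|\bu-\bv\|^2\ge2s-4B$. The claim follows from $\P(B>s/4)\le2^s(32s/n)^{s/4}=e^{-h}$.

Let $\bze=\bA\bu/\sqrt s$. By Lemma~\ref{lem:pair} and \eqref{bands}, $\E\|\bP_l\bze\|^2\le16\lambda_l$. Apply Lemma~\ref{lem:couple} with
\[
f(\bu)=\sum_{l\le l_j}\sqrt{t_l}\,\bP_l\bze,\qquad t_l=\frac{h\,2^{-d_l/4}}{448\,\lambda_l}.
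\]
Since $\sum_{d\ge0}2^{-d/4}<7$, we get $I(\bu;\bu')\le16\sum_{l \le l_j}t_l\lambda_l\le h/4$. By \eqref{smallball} and (F1), $\|\bu-\bu'\|^2\ge s$ with probability at least $1/2$. Put $\bze'=\bA\bu'/\sqrt s$ and $\bth=\bze-\bze'$. On that event $r_{2^j}\bth\in\Theta$, and so
\begin{equation}\label{large}
\P\big(N(\bth)\ge1/r_{2^j}\big)\ge1/2 .
\end{equation}

\medskip\noindent{\it Step 3: the bands $l\le l_j$.}
For such $l$, the vector $\bP_l\bth$ is $(1/t_l)$-subgaussian and lies in a space of dimension at most $2^l\le2^{-d_l}H$. By (F3),
\[
\Lambda\Big(\frac{\bP_l\bth}{Mb_l}\Big)\le\frac{2^l}{2M^4b_l^4t_l^2}\le CM^{-4}\tau_l^2\,2^{-d_l/4}.
\]
By \eqref{tail},
\begin{equation}\label{head}
\P\big(N(\bP_l\bth)\ge Mb_l\big)\le CM^{-2}\,2^{-d_l/8}.
\end{equation}

\medskip\noindent{\it Step 4: the bands $l>l_j$.}
Here we bound $\bze$ and $\bze'$ separately. The coupling has preserved their common law, which is that of a sum of independent terms. Let $\bQ=\sum_{l\in\mathcal L}\bP_l$, where $\mathcal L$ is any set of bands beyond $l_j$. We claim that if $a>0$ and $q:=a^4\lambda^2/H\le s^{1/4}$, then
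\begin{equation}\label{clt}
\Lambda(a\bQ\bze)\le Ca^4\sum_{l\in\mathcal L}2^{-l}\lambda_l^2+Cq^3/s .
\end{equation}

To see this, let $\bxi,\tilde\bxi$ be independent copies of the vector in Lemma~\ref{lem:pair}, independent of $\bxi_1, \dots, \bxi_s$. Put
\[
X=\frac{a^2}s\ip{\bQ\bA\bxi}{\bA\tilde\bxi},\qquad Y=\E[\cosh X\mid\bxi]-1 .
\]
By independence, symmetry and $\log y\le y-1$,
\begin{equation}\label{expand}
\Lambda(a\bQ\bze)=s\E\log\E_{\bxi}\exp\Big(\frac{a^2}s\sum_{i=1}^s\ip{\bQ\bA\bxi}{\bA\bxi_i}\Big)\le s\E\big[(1+Y)^s-1\big].
\end{equation}
Given $\bxi$, the variable $X$ is subgaussian with parameter
\[
\frac{a^4}{s^2}\cdot8\lambda\cdot\frac{32\lambda}{\log n}\le\frac{Cq}s\le C,
\]
because $H\le Cs\log n$. Since $\cosh x\le1+x^2+x^6e^{|x|}$, it follows that
\[
Y\le\E[X^2\mid\bxi]+C(q/s)^3 .
\]
The singular values selected by $\bQ$ have index greater than $H$, so their squares are at most $m/H$. With Lemma~\ref{lem:pair}, this gives $\E[X^2\mid\bxi]\le128q/s^2$. Thus $sY\le C$, and $(1+Y)^s-1\le CsY$. Now \eqref{expand} is at most $Cs^2\E X^2+Cq^3/s$. Finally,
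\[
s^2\E X^2=a^4\big\|\bQ\bA\,\E(\bxi\bxi^T)\bA^T\bQ\big\|_F^2\le256\,a^4\sum_{l\in\mathcal L}2^{-l}\lambda_l^2
\]
by \eqref{bands}. This proves \eqref{clt}.

For each band with $l_j<l\le l_j+j$, use \eqref{clt} with $\bQ=\bP_l$ and $1/a=M(b_l+b_*)$. Then $q\le M^{-4}s^{1/4}$ and $2^{-l}\le2^{1-d_l}/H$, so the right-hand side is at most $CM^{-4}(\tau_l^2\,2^{-3d_l/4}+s^{-1/4})$. By \eqref{tail},
\begin{equation}\label{middle}
\P\big(N(\bP_l\bze)\ge M(b_l+b_*)\big)\le CM^{-2}\big(2^{-d_l/8}+s^{-1/8}\big).
\end{equation}
Treat the remaining bands together, with $\bQ_*=\sum_{l>l_j+j}\bP_l$ and $1/a=Mb_*$. Here $q=M^{-4}s^{1/4}$, and the right-hand side of \eqref{clt} is at most $C2^{-j}q+Cq^3/s\le CM^{-4}s^{-1/4}$. Hence
\begin{equation}\label{far}
\P\big(N(\bQ_*\bze)\ge Mb_*\big)\le CM^{-2}s^{-1/8}.
\end{equation}
Both \eqref{middle} and \eqref{far} hold for $\bze'$ as well.

\medskip\noindent{\it Step 5: proof of \eqref{key}.}
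Since $s\asymp2^j$, the probabilities in \eqref{head}, \eqref{middle} and \eqref{far} add up to at most $CM^{-2}$. Choose $M$ so that this is less than $1/2$. By \eqref{large}, there is an outcome where $N(\bth)\ge1/r_{2^j}$ and none of those events occurs. The bands span the range of $\bA$, so the triangle inequality for $N$ gives
\[
\frac1{r_{2^j}}\le2M\Big(\sum_lb_l+(j+1)b_*\Big).
\]
Square both sides and multiply by $\sqrt H$. The Cauchy--Schwarz inequality with the summable weights $2^{-d_l/16}$ then yields \eqref{key}.

\medskip\noindent{\it Step 6: summing over the levels.}
By \eqref{Hgrowth}, the map $j\mapsto l_j$ takes each value at most three times. Put
\[
\beta_j=\frac1{10}\Big(2^{-j}+\sum_l2^{-|l-l_j|}e^{-\tau_l^2}\Big).
\]
By \eqref{kraft}, $\sum_j\beta_j\le(1+9/e)/10\le1/2$. If $\pi(j)$ is the rank of $\beta_j$ in decreasing order, we thus have $1+\pi(j)\le2\pi(j)\le1/\beta_j$. By the rearrangement inequality,
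\[
W(\br)\le\sum_jw_j\sqrt{\log(1+\pi(j))}\le\sum_jw_j\sqrt{\log(1/\beta_j)} .
\]
The definition of $\beta_j$ shows that $\log(1/\beta_j)\le Cj$, and that $\log(1/\beta_j)\le C\tau_l^2(1+|l-l_j|)$ for every $l$. Inserting \eqref{key} and using \eqref{bands}, we obtain
\[
W(\br)\le C\sum_l\lambda_l\sum_j2^{-|l-l_j|/16}\sqrt{1+|l-l_j|}+C\lambda\sum_jj^{5/2}\,2^{-j/8}\le C\lambda . \qedhere
\]
\end{proof}

Proposition~\ref{prp:unknown}, Theorem~\ref{thm:unknown} and \eqref{amplify} give the following.
\begin{quote}
{\it A boundary $\br$ can be attained by a fixed design with vanishing risk if $m/(nW(\br))\to\infty$. If $m/(nW(\br))\to0$, the risk tends to one for every fixed design and every test.}
\end{quote}

\section{Discussion}\label{sec:discussion}

Holding the design fixed changes the conclusions of \cite{AC} for vectors with arbitrary signs. Sparsity now determines the rate, and so does the extent to which it is known in advance. The optimal procedures remain simple.

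\subsection{Designs with limited randomness}

Suppose that the design is drawn from a list $\bA_1,\dots,\bA_R$ of matrices of energy at most $m$. The test knows the draw, and the error probabilities for each $\bx$ are averaged over it. Then the smallest $\rho=(m/n)r^2$ at which risk $1/2$ is attainable against $\cX(S,r)$, for $S \ge 2$, satisfies
\[
\rho\asymp\sqrt{1+H(S)/R}.
\]
So $\log_2H(S)+O(1)$ random bits are necessary and sufficient to recover the rate of \cite{AC}. Each bit short of that costs a factor of about $\sqrt2$, as in distributed testing with limited shared randomness~\cite{ACHST}.

For the lower bound, \cite[Theorem 2]{AC} gives $\rho\ge c$, which suffices when $n<2^{10}$. Otherwise, build the prior of Theorem~\ref{thm:known} for the stack of the matrices $\bA_i/\sqrt R$. Under this prior, each $\bA_i\bx$ is $(16R\rho/h)$-subgaussian, and $\E\|\bA_i\bx\|^2\le16\rho$ because the laws of $\bu$ and $\bu'$ do not depend on the design. By (F3), $\KL(\bA_i\bx)\le CR\rho^2/H(S)$ for every $i$.

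For the upper bound, take $R$ independent Bernoulli matrices $\bB_i$ with $k=\lceil C(1+H(S)/R)\rceil$ rows each. By a union bound over at most $2^R$ subsets, there is a realization in which every stack of $\lceil R/10\rceil$ of them satisfies \eqref{rip}. For each $S$-sparse $\bx$, fewer than $R/10$ indices then have $\|\bB_i\bx\|^2<k\|\bx\|^2/(2n)$. Draw $i$ uniformly, use the design $\sqrt{m/k}\,\bB_i$, and apply \eqref{chi} with $t=2$. The risk is at most $1/10+2e^{-2}$ once $\rho\ge C\sqrt k$.

\subsection{Structured and approximately sparse signals}

It is observed in \cite{AC} that little is gained from knowing that the support lies in an interval of length $S$. With a fixed design, this knowledge removes the logarithm, and the threshold becomes $\rho\asymp\sqrt S$. Indeed, summing the coordinates by residue modulo $S$ preserves the norm of such a vector and uses $S$ rows. Conversely, some interval of $S$ columns has energy at most $2mS/n$, and Theorem~\ref{thm:known} applies to it with $S$ in place of $n$.

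Exact sparsity is not essential. With other constants $C_0, c_0$, \eqref{rip} holds for all $\bx$ with $|\bx|^2\le S\|\bx\|^2$; see \cite{MPT}. The results of Sections~\ref{sec:known} and~\ref{sec:unknown} therefore remain true when $S$-sparse is understood in this weaker sense.

\subsection{A comparison with estimation}

Under the best design, the squared error for estimating an $S$-sparse vector is of order $(n/m)H(S)$; see \cite{CD}. Measured in units of $n/m$, the three tasks of randomized detection, fixed-design detection and estimation thus have rates $1$, $\sqrt{H(S)}$ and $H(S)$. They differ in another respect. For the first and third, one design is optimal at all sparsity levels, namely that of \cite{AC} and $\sqrt{m/n}\,\bI$ respectively. For the second, Theorem~\ref{thm:unknown} shows that no such design exists.

\subsection{Remaining questions}

Our constants are far from sharp. For known sparsity we found the order of the logarithm of the optimal risk when that risk is small, but for a general boundary we have not. The matrices satisfying \eqref{rip} come from the probabilistic method, as does the fixed design proposed in \cite{AC}, and explicit ones would be valuable.

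Finally, our lower bounds apply in particular to $m$ measurements of norm at most one. Our designs can be put in that form by repeating rows, at the cost of a constant factor, provided that $m\ge CH(S)$ for the largest $S$ with $r_S<\infty$. For smaller $m$ the number of rows is a second constraint, which we have not studied. Its effect on estimation is described in \cite{Verzelen}.

\begin{thebibliography}{99}\small

\bibitem{ACHST} J.~Acharya, C.~Canonne, Y.~Han, Z.~Sun, and H.~Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. In {\em Conference on Learning Theory}, 2020.

\bibitem{AC} E.~Arias-Castro. Detecting a vector based on linear measurements. {\em Electron. J. Stat.}, 6:547--558, 2012.

\bibitem{ACP} E.~Arias-Castro, E.~Cand\`es, and Y.~Plan. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. {\em Ann. Statist.}, 39, 2011.

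\bibitem{BKRS} S.~Balakrishnan, M.~Kolar, A.~Rinaldo, and A.~Singh. Recovering block-structured activations using compressive measurements. arXiv:1209.3431.

\bibitem{Ban} W.~Banaszczyk. Inequalities for convex bodies and polar reciprocal lattices in $\bbR^n$. {\em Discrete Comput. Geom.}, 13, 1995.

\bibitem{Baraud} Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. {\em Bernoulli}, 8, 2002.

\bibitem{Birge} L.~Birg\'e. An alternative point of view on Lepski's method. In {\em State of the Art in Probability and Statistics}. IMS, 2001.

\bibitem{Birnbaum} A.~Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Ann. Math. Statist.}, 26, 1955.

\bibitem{CD} E.~Cand\`es and M.~Davenport. How well can we estimate a sparse vector? {\em Appl. Comput. Harmon. Anal.}, 34, 2013.

\bibitem{CCCTW} A.~Carpentier, O.~Collier, L.~Comminges, A.~Tsybakov, and Y.~Wang. Minimax rate of testing in sparse linear regression. arXiv:1804.06494.

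\bibitem{Castro} R.~Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. {\em Bernoulli}, 20, 2014.

\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{ITV} Y.~Ingster, A.~Tsybakov, and N.~Verzelen. Detection boundary in sparse regression. {\em Electron. J. Stat.}, 4, 2010.

\bibitem{JP} Z.~Jia and Y.~Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

\bibitem{Lopes} M.~Lopes. Estimating unknown sparsity in compressed sensing. arXiv:1204.4227.

\bibitem{MPT} S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. {\em Geom. Funct. Anal.}, 17, 2007.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34, 1973.

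\bibitem{Sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. {\em Ann. Math. Statist.}, 35, 1964.

\bibitem{Spokoiny} V.~Spokoiny. Adaptive hypothesis testing using wavelets. {\em Ann. Statist.}, 24, 1996.

\bibitem{Tsy} A.~Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Verzelen} N.~Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\em Electron. J. Stat.}, 6, 2012.

\bibitem{ZPC} R.~Zahedi, A.~Pezeshki, and E.~Chong. Measurement design for detecting sparse signals. arXiv:1107.1824.

\end{thebibliography}

\end{document}
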